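# How Many Lottery Comparisons Does a Convex Decision Problem Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a decision maker who maximizes the expectation of an unknown nondecreasing concave utility function and who compares lotteries without error. The decision ranges over a compact convex set in $n$ dimensions, there are $M$ scenarios, and each outcome has $m$ attributes that are concave in the decision (without loss of generality, $n\le Mm$). A question may involve $k$ outcomes besides the best and the worst. We show that a randomized adaptive questionnaire finds an $\varepsilon$-optimal decision with probability $2/3$ after

$$n\min\{m,n\}+M\min\{m,n/k\}$$

questions, times a power of $\log(2Mm/\varepsilon)$. When $\varepsilon$ is below a fixed negative power of $2Mm$, we prove a lower bound that matches this up to logarithmic factors for all $n$, $m$, $M$, and $k$, even in portfolio problems. Thus, with one attribute, about $n$ comparisons of large lotteries suffice. In contrast, at high accuracy, lotteries with up to $n$ outcomes are essentially no more useful in the worst case than the classical two-outcome reference lottery. We count questions, not computing time.

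*Keywords:* expected utility; preference elicitation; robust optimization; query complexity

## 1. Introduction

This paper asks how much a decision maker must reveal about their preferences before a nearly optimal decision can be made for them. Armbruster and Delage (2015) showed how to optimize against all utility functions consistent with a list of lottery comparisons. They stressed that only a few simple questions can be asked, and they observed in experiments that questions chosen with the objective in mind improve the decision fastest. They left open which strategy is optimal, as well as the treatment of several attributes.

One line of work chooses questions that shrink the set of plausible utility functions (Zhang et al. 2025, Wei et al. 2026). For example, Chen et al. (2026) learn a Lipschitz concave utility of one attribute with uniform error $O(K^{-1}\log K)$ after $K$ questions. Learning the function is inherently expensive. For a fixed number $m$ of attributes, uniform accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-m/2})$ binary answers, by the entropy bound of Bronshtein (1976). A second line lets the decision problem guide the questions (Boutilier et al. 2006, Vayanos et al. 2020), but for utilities with finitely many parameters.

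We study the stochastic program

$$F^*:=\max_{x\in\mathcal X}F(x),\qquad F(x):=\sum_{i=1}^M p_i\,u(h_i(x)),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$, the outcome $h_i(x)$ in scenario $i$ has $m$ attributes, and only $u$ is unknown. The *size* $k$ of a question is the number of outcomes in it other than the best and the worst. We write $\tilde O$ to hide powers of $\log(2nmM/\varepsilon)$.

Existing optimization methods suggest two benchmarks. Treating $F$ as a black box takes $\tilde O(n^2)$ evaluations (Lee et al. 2018), or $\tilde O(n^2\lceil M/k\rceil)$ questions. A nearly quadratic number of evaluations is necessary for black boxes (Kerger 2026, Zhang et al. 2026; see also Vempala 2026). Alternatively, the method of Dong et al. (2022) uses $\tilde O(Mm)$ subgradients of $u$, which amounts to $\tilde O(Mm^2)$ questions.

Our contributions are as follows. Throughout, $u$ is nondecreasing and concave, the decision problem is convex, and answers are exact.

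1. We determine the worst-case number of questions, up to logarithmic factors, as a function of $n$, $m$, $M$, and $k$. The upper bound holds at every accuracy and needs no smoothness or Lipschitz assumption. The lower bound holds for $\varepsilon\le c(Mm)^{-9}$.

2. With questions of size $M$, we show that $\tilde O(n\min\{m,n\})$ questions suffice. For a fixed number of attributes, this is nearly linear in the number of decision variables, and it depends only polylogarithmically on the number of scenarios and on $1/\varepsilon$.

3. With questions of size one, $\tilde O((n+M)m)$ questions suffice. At high accuracy, no strategy with questions of size up to $n/m$ does substantially better in the worst case.

4. With $\tilde O(1)$ times as many questions, the three robust formulations of Armbruster and Delage (2015) come close to their full-information values. This requires a known lower bound on marginal utility for the certainty equivalent formulation and a small margin for the dominance formulation.

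Several ingredients are borrowed. Our first strategy refines the idea of Dong et al. (2022) of maintaining inner and outer models; for $m=1$, its bound is essentially theirs. Our second strategy combines variance reduction (Johnson and Zhang 2013), continuous exponential weights (see Hazan et al. 2007), and Cauchy sketches (Indyk 2006). Its sampling step is in the spirit of Clarkson (1995), and its loss function recalls the balanced graphs of Ene et al. (2016). Finite differences at random points come from Lee et al. (2018). The lower bounds use a counting argument for matrix rigidity (Valiant 1977) and the idea, from Braverman et al. (2020), of testing the least eigenvalue of a random matrix.

In §2 we formulate the problem and state the main theorem. We give the two strategies in §3 and the lower bounds in §4. Section 5 contains extensions, and §6 concludes.

## 2. Formulation

Let $\mathcal U$ be the set of continuous, nondecreasing, concave functions $u:[0,1]^m\to[0,1]$ with $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$. A *decision problem* consists of a nonempty compact convex set $\mathcal X\subset\mathbb R^n$, probabilities $p_1,\dots,p_M$, and maps $h_i:\mathcal X\to[0,1]^m$ with continuous concave coordinates. It is a *portfolio problem* if $\mathcal X$ is a simplex and the $h_i$ are affine. A decision $x$ is *$\varepsilon$-optimal* if $F(x)\ge F^*-\varepsilon$.

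A *question* presents two finitely supported lotteries $W$ and $Y$ on $[0,1]^m$. The answer is yes exactly when $\mathbb E[u(W)]\ge\mathbb E[u(Y)]$. Its *size* is the number of distinct outcomes of $W$ and $Y$ other than $\mathbf 0$ and $\mathbf 1$. The *reference lottery* $R_t$ pays $\mathbf 1$ with probability $t$ and $\mathbf 0$ otherwise. Comparing a sure outcome with $R_t$ is the classical question of Becker et al. (1964), and it has size one.

Let $Q=Q(n,m,M,k,\varepsilon)$ be the least number with the following property. For every decision problem with these dimensions, some randomized adaptive strategy asks at most $Q$ questions of size at most $k$ and, for every $u\in\mathcal U$, returns an $\varepsilon$-optimal decision with probability at least $2/3$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $n,m,M,k$ be positive integers with $n\le Mm$, and let*

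$$\Phi:=n\min\{m,n\}+M\min\{m,n/k\}.$$

*(a) For $0<\varepsilon\le1/2$, we have $Q\le C\,\Phi\log^7(2Mm/\varepsilon)$.*

*(b) For $0<\varepsilon\le c(Mm)^{-9}$, we have $Q+1\ge c\,\Phi/\log(2Mm)$. This holds for a portfolio problem with equally likely scenarios, even if each answer reveals the exact value of $\mathbb E[u(W)]-\mathbb E[u(Y)]$.*

With one attribute, $\Phi$ is of order $M$ for $k\le n$, of order $nM/k$ for $n\le k\le M$, and of order $n$ for $k\ge M$.

**Remark 1.** If $n>Mm$, the theorem holds with $n$ replaced by $Mm$. For the upper bound, optimize over the convex set of $y\in[0,1]^{Mm}$ such that $y\le(h_i(x))_i$ for some $x\in\mathcal X$. For the lower bound, add variables that have no effect.

## 3. Elicitation Strategies

Put $\ell:=\log(2nmM/\varepsilon)$. Call a positive number *moderate* if its logarithm is $O(\ell)$ in absolute value. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball.

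Both strategies rest on a simple observation. Consider a sum $\sum_{j=1}^s a_ju(y_j)$ with $\sum_j|a_j|$ at most moderate. Split its terms into groups of at most $k$ terms of equal sign. Each group is a multiple of the expected utility of a lottery, which we locate by bisection against $R_t$. Hence

$$O(\lceil s/k\rceil\ell)\text{ questions of size at most }k\text{ confine the sum to an interval of any moderate length.}\tag{2}$$

### 3.1. Measuring Tangent Planes

We first put the problem in a normal form. The proofs of the next two lemmas are in Appendices A and B.

**Lemma 1.** *Let $L:=4(n+1)/\varepsilon$. It suffices to find an $\varepsilon/2$-optimal decision when $\frac12\mathbb B\subseteq\mathcal X\subseteq n\mathbb B$ and $F=\sum_ip_if_i$ with $f_i=u_i\circ h_i$, where:*

- *each coordinate of $h_i$ is concave, takes values in $[2/L,1]$, and has a supergradient of norm at most $L$ at every point of $\mathcal X$;*
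- *each $u_i$ is $u$ composed with a known scaling of the attributes by factors in $[0,1]$, and is $L$-Lipschitz in the maximum norm on $[1/L,1]^m$.*

We assume this form for the rest of §3 and fix a maximizer $x^*$. Let $H:=3nL^2$ and $\gamma:=\varepsilon/(1600H)$.

A *probe* at $\bar x\in\mathcal X$ consists of points $y_i$ drawn uniformly from the cubes $h_i(\bar x)-\gamma[1,2]^m$. Drawing them costs no questions. Almost surely $u_i$ is differentiable at $y_i$, with a nonnegative gradient of $\ell_1$ norm at most $L$. Let the rows of $J_i$ be supergradients of the coordinates of $h_i$ at $\bar x$, as in Lemma 1. The probe defines the unknown affine functions

$$T_i(x):=u_i(y_i)+\nabla u_i(y_i)\cdot\big(h_i(\bar x)+J_i(x-\bar x)-y_i\big),\qquad T:=\sum_ip_iT_i.$$

Concavity and monotonicity give

$$0\le f_i\le T_i\le H\ \text{ on }\mathcal X,\qquad T_i(\bar x)\le f_i(\bar x)+2L\gamma.\tag{3}$$

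**Lemma 2.** *Fix moderate $\beta$, $\zeta$, and $W$. Except with probability $\beta$, a probe is* regular*, meaning that each of the following can be measured to within $\zeta$:*

*(a) any sum $\sum_{i,r}a_{ir}T_i(z_{ir})$ with $z_{ir}\in\mathcal X$ and $\sum|a_{ir}|\le W$, using $O(\lceil M/k\rceil\ell)$ questions of size at most $k$;*

*(b) any one function $T_i$, uniformly on $\mathcal X$, using $O(\min\{m,n\}\ell)$ questions of size one;*

*(c) the function $T$, uniformly on $\mathcal X$, using $O(n\lceil M/k\rceil\ell)$ questions of size at most $k$.*

*The bounds on the number of questions hold for irregular probes as well.*

Below, $\beta$ is a moderate number small enough for union bounds over all steps of a strategy.

### 3.2. Using Questions of Size One

**Theorem 2.** *An $\varepsilon$-optimal decision can be found with probability at least $0.7$ using $O\big((Mm+n\min\{m,n\})\ell^3\big)$ questions of size one.*

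The strategy runs two cutting-plane methods against each other. One searches for a good decision. The other searches for affine majorants $v_i\cdot y+w_i$ of the utility that prove no good decision exists. These majorants are the variables $(v_i,w_i)$ in the linear program of Armbruster and Delage (2015, Theorem 1). A single question decides which method is wrong, and only the first method needs tangent planes.

**Proof.** Let $\kappa:=\varepsilon/12$ and $\theta\in[0,1]$. We show how either to conclude that $F^*<\theta+2\kappa$ or to find $\hat x$ with $F(\hat x)\ge\theta-3\kappa$. Bisection on $\theta$, down to an interval of length $\kappa$, then gives a $6\kappa$-optimal decision.

Write $G(x;v,w):=\sum_ip_i(v_i\cdot h_i(x)+w_i)$. Start with the convex sets

$$\mathcal P:=\Big\{(x,z)\in\mathcal X\times[-1,1]^M:\ \sum_ip_iz_i\ge\theta\Big\},$$

$$\mathcal D:=\Big\{(v,w)\in[0,2L]^{(m+1)M}:\ \max_{x\in\mathcal X}G(x;v,w)\le\theta-2\kappa\Big\}.$$

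Measure their volumes relative to $\mathcal X\times[-1,1]^M$ and $[0,2L]^{(m+1)M}$. Stop as soon as

$$\operatorname{vol}\mathcal P<(\kappa/2)^{n+M}\qquad\text{or}\qquad\operatorname{vol}\mathcal D<\Big(\frac{\kappa}{2L(m+1)}\Big)^{(m+1)M}.\tag{4}$$

Until then, let $(x,z)$ and $(v,w)$ be the centroids of the two sets. Some $i$ satisfies $z_i\ge v_i\cdot h_i(x)+w_i+2\kappa$. Put $t:=z_i-\kappa\in(0,1)$ and ask whether $u_i(h_i(x))\ge t$.

- If yes, add to $\mathcal D$ the cut $v_i'\cdot h_i(x)+w_i'\ge t$ on its points $(v',w')$.
- If no, probe at $x$ and measure $\hat T_i$ within $\kappa/4$ of $T_i$. Add to $\mathcal P$ the cut $z_i'\le\hat T_i(x')+\kappa/4$ on its points $(x',z')$.

Assume that all probes are regular, which has probability at least $0.7$. Each cut excludes the centroid; in the second case this follows from (3) and $2L\gamma\le\kappa/4$. A half-space that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum 1960). There are therefore $O(Mm\ell)$ answers yes and $O((n+M)\ell)$ answers no. We enforce these limits in any case. Lemma 2(b) and the $O(\ell)$ values of $\theta$ give the stated count.

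Suppose that $F^*\ge\theta+2\kappa$. On $(1-\kappa)x^*+\kappa\mathcal X$ we have $f_i\ge f_i(x^*)-\kappa$. Hence $\mathcal P$ always contains the product of this set with the intervals $[f_i(x^*)-2\kappa,\,f_i(x^*)-\kappa]$. The first condition in (4) therefore implies $F^*<\theta+2\kappa$.

Now suppose that the second condition holds. Let $\mathcal E$ be the set of points of $[0,L]^{(m+1)M}$ that satisfy the cuts added to $\mathcal D$. Every point of $\mathcal E$ has $\max_xG(x;v,w)>\theta-3\kappa$. Otherwise, increasing its coordinates by amounts in $[0,\kappa/(m+1)]$ would give a cube inside $\mathcal D$, contrary to (4).

At any $y\in[2/L,1]^m$, the function $u_i$ has a supporting affine majorant with slopes in $[0,L]$ and intercept in $[0,1]$: take a limit of tangent planes at nearby points. Such majorants satisfy all the cuts. Thus $\mathcal E$ is nonempty, and $\min_{\mathcal E}G(x;\cdot)\le F(x)$ for every $x$. Since $G$ is concave in $x$ and linear in $(v,w)$, the minimax theorem shows that a maximizer $\hat x$ of $\min_{\mathcal E}G(x;\cdot)$ has $F(\hat x)\ge\theta-3\kappa$. □

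### 3.3. Using Larger Lotteries

**Theorem 3.** *An $\varepsilon$-optimal decision can be found with probability at least $0.7$ using*

$$O\big(n\lceil M/k\rceil\ell^7+n\min\{m,n\}\ell^3\big)$$

*questions of size at most $k$.*

An ordinary cutting-plane method measures all $n$ coefficients of $T$ at each of $\tilde O(n)$ steps. We measure them only occasionally, at an *anchor* probe, whose functions we call $A_i$ and $A$. At every other step, a few large lotteries identify one scenario in which the anchor is out of date, and we measure only that scenario.

Given the anchor and a current probe at $\bar x$, define the affine functions

$$\tau_0:=T(\bar x)-A,\qquad\tau_i:=p_i(A_i-T_i)\quad(1\le i\le M).\tag{5}$$

They sum to $T(\bar x)-T$, the function that defines the usual cut.

For a log-concave probability density $\pi$ on $\mathcal X$, let $\|\tau\|:=\mathbb E_\pi|\tau|$. By Borell's (1974) inequality, there is an absolute constant $C_0\ge1$ such that every nonzero affine $\tau$ satisfies

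$$\mathbb E_\pi\exp\big(|\tau|/(C_0\|\tau\|)\big)\le2.\tag{6}$$

Set

$$\omega:=\frac{\varepsilon}{1200(M+1)},\qquad\sigma_i:=\|\tau_i\|+\omega,\qquad S:=\sum_{i=0}^M\sigma_i.$$

The next lemma, proved in Appendix C, samples $i$ roughly in proportion to $\sigma_i$.

**Lemma 3.** *There is a two-stage random procedure that asks $O(\lceil M/k\rceil\ell^5)$ questions of size at most $k$. The first stage determines a number $\hat S>0$ and positive probabilities $q_0,\dots,q_M$. The second draws an index $I$ with these probabilities. The procedure returns $\hat S$, $I$, and $q_I$. If both probes are regular, then except with probability $\beta$ over the first stage,*

$$\max_i\sigma_i/q_i\le\hat S\le9S.\tag{7}$$

Let $\alpha:=1/(80C_0^2)$, $\Gamma:=n\log(1/\gamma)$, and $\varphi(s):=s+|s|/10$. An *epoch* with parameter $\Delta$ starts by measuring $A$, setting $\Lambda:=10\Gamma/\Delta$, and letting $\pi$ be uniform on $\mathcal X$. It then repeats the following step until the step lengths $\lambda$ sum to $\Lambda$.

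1. Probe at the mean $\bar x$ of $\pi$, and obtain $\hat S$, $I$, and $q_I$ from Lemma 3.
2. Measure an affine function $\hat\tau_I$ within $\omega$ of $\tau_I$ on $\mathcal X$.
3. Let $\lambda$ be the smaller of $\alpha/\hat S$ and the unused part of $\Lambda$.
4. Put $\psi:=(\lambda/q_I)\,\varphi(\hat\tau_I)$, and replace $\pi$ by the density proportional to $\pi e^{-\psi}$.

Since $\psi$ is convex, $\pi$ stays log-concave. At the end of the epoch, the probe of step $j$ becomes the new anchor with probability $\lambda_j/\Lambda$.

The strategy starts from a probe at any point. It runs epochs with $\Delta=H,H/2,H/4,\dots$ as long as $\Delta\ge\varepsilon/20$, and returns the point of the last anchor. It gives up after $C_1n\ell^2$ steps in total, where $C_1$ is a large constant.

The term $|s|/10$ is the key. Under $\pi$ it yields a first-order gain that outweighs the sampling noise. At $x^*$ its cost is only a small fraction of the errors of the two probes.

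**Proof of Theorem 3.** There are $O(\ell)$ epochs and $O(n\ell^2)$ steps, so Lemmas 2 and 3 give the number of questions.

*Reduction to good steps.* The probes and the first stage of Lemma 3 determine $\hat S$, all the $q_i$, and the function $\hat\tau_i$ that would be measured for each $i$. Call a step *good* if its probe and its anchor are regular and (7) holds. In a good step, $|\hat\tau_i-\tau_i|\le\omega$ on $\mathcal X$ for all $i$.

We analyze an ideal process that never gives up and that uses $\hat S=S$, $q_i=\sigma_i/S$, and $\hat\tau_i=\tau_i$ in any step that is not good. It agrees with the strategy during the first $C_1n\ell^2$ steps, except with probability $1/10$.

Define the *gap* of a probe by

$$V:=T(x^*)-F(\bar x)=\big(F^*-F(\bar x)\big)+\big(T(x^*)-F^*\big).$$

Both terms are nonnegative, and $V\le H$. Let $V_A$ be the gap of the anchor. We bound two effects of a step, conditioning on everything that precedes the draw of $I$.

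*Effect on the total mass.* Let $t:=2C_0\lambda\sigma_I/q_I$. By (7), $t\le2C_0\alpha\le1$. Since $\|\hat\tau_I\|\le\sigma_I$, inequality (6) gives $\mathbb E_\pi e^{|\psi|/t}\le2$. Comparing power series gives $e^{-\psi}\le1-\psi+t^2(e^{|\psi|/t}-1)$. Hence

$$\log\mathbb E_\pi e^{-\psi}\le-\mathbb E_\pi\psi+t^2\le-\mathbb E_\pi\psi+\frac{\lambda\sigma_I}{20\,q_I}.$$

Because $\bar x$ is the mean of $\pi$, we have $\sum_i\mathbb E_\pi\tau_i=0$. The function $\varphi$ is $1.1$-Lipschitz, so $\sum_i\mathbb E_\pi\varphi(\hat\tau_i)\ge S/10-1.2(M+1)\omega$. Averaging over $I$ yields

$$\mathbb E_I\log\mathbb E_\pi e^{-\psi}\le\lambda\big(-S/20+1.2(M+1)\omega\big).\tag{8}$$

*Effect near the optimum.* By (3) and (5), $\sum_i\tau_i(x^*)\le-V+2L\gamma$. Moreover,

$$|\tau_0(x^*)|\le2L\gamma+\big(F^*-F(\bar x)\big)+\big(A(x^*)-F^*\big).$$

Since $A_i$ and $T_i$ both lie above $f_i$,

$$\sum_{i\ge1}|\tau_i(x^*)|\le\big(A(x^*)-F^*\big)+\big(T(x^*)-F^*\big).$$

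Thus $\sum_i|\tau_i(x^*)|\le V+2V_A+2L\gamma$, and

$$\sum_i\varphi(\tau_i(x^*))\le-0.9V+0.2V_A+2.2L\gamma.$$

Let $\bar\psi$ be the average of $\psi$ over $\mathcal X^*:=(1-\gamma)x^*+\gamma\mathcal X$. The oscillations of the $\tau_i$ on $\mathcal X$ sum to at most $3H$. Therefore

$$\mathbb E_I\bar\psi\le\lambda\big(-0.9V+0.2V_A+2.2L\gamma+3.3H\gamma+1.1(M+1)\omega\big).\tag{9}$$

The terms in $\gamma$ and $\omega$ in (8) and (9) sum to at most $\lambda(4H\gamma+3(M+1)\omega)=\lambda\varepsilon/200$.

*One epoch.* The sum of $\log\mathbb E_\pi e^{-\psi}$ over the steps telescopes to the logarithm of the average of $\exp(-\sum_j\psi_j)$ over $\mathcal X$. The set $\mathcal X^*$ has relative volume $\gamma^n$. By Jensen's inequality, the sum is at least $-\Gamma-\sum_j\bar\psi_j$.

Every step but the last has $\lambda_jS_j\ge\alpha/9$, and $S_j\le2H+1$. The number of steps is thus bounded, so we may sum (8) and (9) over the steps and take expectations. If $\mathbb EV_A\le\Delta$ and $\Delta\ge\varepsilon/20$, we obtain

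$$\frac1{20}\,\mathbb E\sum_j\lambda_jS_j+0.9\,\mathbb E\sum_j\lambda_jV_j\le\Gamma+\Lambda\Big(0.2\,\mathbb EV_A+\frac{\varepsilon}{200}\Big)\le4\Gamma.$$

The first term shows that the expected number of steps is at most $1+720\Gamma/\alpha=O(n\ell)$. The second shows that the new anchor has expected gap at most $4\Gamma/(0.9\Lambda)<\Delta/2$.

By induction, the last anchor has expected gap below $\varepsilon/20$, and the expected total number of steps is $O(n\ell^2)$. By Markov's inequality, the gap exceeds $\varepsilon/2$ with probability at most $1/10$. The number of steps exceeds $C_1n\ell^2$ with probability at most $1/10$. The three failure probabilities sum to at most $0.3$. □

Theorem 1(a) follows from Theorem 2 when $m\le n/k$ and from Theorem 3 otherwise.

## 4. Lower Bounds

Let $N:=Mm\ge n$. The case $N=1$ of Theorem 1(b) is trivial, so assume $N\ge2$. We allow each answer to reveal the exact difference in expected utility. In both constructions $p_i=1/M$, and $\mathcal X$ is a regular simplex with $n^{-1}\mathbb B\subseteq\mathcal X\subseteq\mathbb B$.

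Let $\bar y_i:=\frac{i}{M+1}\mathbf 1$ and $\rho:=1/(8(M+1))$, and write $s_i(y):=(y-\bar y_i)/\rho$. The balls $\{|s_i|\le3\}$ are disjoint and lie in the open unit cube. If $g$ is convex and equals $|y|^2$ outside these balls, then

$$u(y):=\frac{3\,\mathbf 1\cdot y-g(y)}{2m}\tag{10}$$

belongs to $\mathcal U$. Indeed, along any coordinate direction the slope of $g$ is nondecreasing and equals $2$ at the upper face of the cube, so $u$ is nondecreasing.

Fix a smooth radial function $\chi$ that equals $1$ for $|s|\le2$ and $0$ for $|s|\ge3$, with the same profile in every dimension. There is an absolute constant $c_0\in(0,1]$ such that the Hessian of

$$c_0\,\chi(s)\,(s^\top Bs-2b\cdot s)\tag{11}$$

has operator norm at most $2$ whenever $B$ is symmetric with operator norm at most $1$ and $|b|\le1$.

### 4.1. Accounting for the Size of Questions

**Theorem 4.** *If $\varepsilon\le cN^{-9}$, then $Q\ge c\max\{n,\ M\min\{m,n/k\}\}/\log(2N)$.*

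Small questions are sparse linear measurements of the marginal utilities. We choose a problem whose optimum depends on directions that few sparse vectors cannot span. The following lemma is proved in Appendix D.

**Lemma 4.** *Let $a\in[1,3]^N$, $1\le\nu\le N-1$, $s\ge1$, and $r\ge0$ satisfy $r(\nu+s)\log(100N^3)<\nu(N-1)/8$. There is a $\nu$-dimensional subspace $E\perp a$ with the following property. For any $r$ vectors with at most $s$ nonzero entries each, some unit vector of $E$ is at distance at least $1/(8\sqrt N)$ from their span.*

**Proof of Theorem 4.** Take $\nu:=\min\{n,N-1\}$, $s:=m\min\{k,M\}$, and $a:=(3\cdot\mathbf 1-2\bar y_i)_i$. Suppose that a strategy succeeds with $r$ questions, where $r$ satisfies the inequality of Lemma 4, on the following problem. The columns of $P\in\mathbb R^{N\times\nu}$ are an orthonormal basis of $E$, the vector $x'$ consists of the first $\nu$ coordinates of $x$, and

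$$(h_i(x))_i:=(\bar y_i)_i+\rho Px'.$$

For $z=(z_i)_i\in\mathbb R^N$, define $u_z$ by (10) with

$$g(y):=|y|^2-2\rho^2\sum_i\chi(s_i(y))\,z_i\cdot s_i(y).$$

If $|z|\le c_0/n$, then $g$ is convex by (11), so $u_z\in\mathcal U$. Since $E\perp a$,

$$F(x)=\text{constant}-\frac{\rho^2}{2N}\,|x'-P^\top z|^2,$$

and $x'=P^\top z$ is feasible. An $\varepsilon$-optimal output $\hat x$ therefore satisfies

$$|\hat x'-P^\top z|\le\sqrt{2N\varepsilon}/\rho.\tag{12}$$

Draw $z$ with independent $\mathcal N(0,\eta^2)$ entries, where $\eta:=c_0/(10n\sqrt N)$, and answer according to $u_z$. Then $|z|\le c_0/n$ with probability at least $0.99$. So (12) holds with probability at least $0.66$.

On the other hand, a question involves at most $\min\{k,M\}$ of the balls. It thus reveals one linear form in $z$ with at most $s$ nonzero coefficients. Condition on the strategy's random choices and on all answers. The component of $z$ orthogonal to the measured forms is still Gaussian with variance $\eta^2$ in every direction. By Lemma 4, there is a unit vector $e\in E$ for which $e\cdot z$ has conditional standard deviation at least $\eta/(8\sqrt N)$.

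Inequality (12) implies $|e\cdot z-e\cdot P\hat x'|\le\sqrt{2N\varepsilon}/\rho$. For small $c$, the right side is at most half that standard deviation. So (12) has probability at most $0.4$, a contradiction.

Hence $Q\ge\nu(N-1)/\big(8(\nu+s)\log(100N^3)\big)$. This is at least a constant times $\min\{N,nN/s\}/\log(2N)$. Finally, $nN/s\ge\max\{n,nM/k\}$ and $N\ge n$. □

### 4.2. Accounting for the Number of Attributes

**Theorem 5.** *If $m\ge2$ and $\varepsilon\le cN^{-9}$, then $Q+1\ge c\,n\min\{m,n\}/\log(2N)$ for every $k$.*

Here the hidden information is the curvature of $u$ in each scenario. A successful strategy can detect a nearly flat direction, and a volume argument shows that this takes many measurements.

**Proof.** Let $d:=\min\{n,m-1\}$, $K:=\min\{M,\lfloor n/d\rfloor\}$, and $\nu:=Kd$, so that $n/2\le\nu\le n$. Let $\mathcal B$ be the set of positive semidefinite matrices $B=\operatorname{diag}(B_1,\dots,B_K)$ of trace one with $d\times d$ blocks. Its dimension $D$ satisfies

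$$D+1=\nu(d+1)/2\ge n\min\{m,n\}/4.$$

We may assume $D\ge1$.

*The decision problem.* Let $P\in\mathbb R^{m\times d}$ have orthonormal columns orthogonal to $\mathbf 1$. Split the first $\nu$ coordinates of $x$ as $x'=(x_1,\dots,x_K)$. Put $h_i(x):=\bar y_i+\rho Px_i$ for $i\le K$, and $h_i(x):=\bar y_i$ otherwise. For $B\in\mathcal B$ and $b=(b_i)_i$ with $|b|\le1$, define $u$ by (10) with

$$g(y):=|y|^2+\rho^2\sum_{i\le K}\Big[(1-|s_i|^2)_++c_0\chi(s_i)\big(s_i^\top PB_iP^\top s_i-2b_i\cdot P^\top s_i\big)\Big].$$

Without the terms in $\chi$, this is the maximum of $|y|^2$ and $K$ affine functions. Where some $|s_i|<2$, the term in $\chi$ is a convex quadratic. Elsewhere the Hessian of $g$ is positive semidefinite by (11). So $g$ is locally convex, hence convex, and $u\in\mathcal U$. Since $P^\top\mathbf 1=0$,

$$F(x)=\text{constant}+\frac{c_0\rho^2}{2N}\,G(x'),\qquad G(x'):=2b\cdot x'-x'^\top Bx'.$$

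For known $b$, every answer is an affine measurement of $B$.

*A test for the least eigenvalue.* Put

$$t_1:=\frac1{4\nu D},\qquad\eta:=\frac{t_1}{4n\nu},\qquad t_0:=\frac{\eta}{4n}.$$

Since $t_0\ge N^{-6}/64$, for small $c$ an $\varepsilon$-optimal decision maximizes $G$ to within $t_0$. A *trial* draws $b$ uniformly from $\{-\eta,\eta\}^\nu$, runs the strategy, and measures $G(\hat x')$ at its output. It *passes* if $G(\hat x')>t_0$. A trial uses $Q+1$ affine measurements.

If $\lambda_{\min}(B)\ge t_1$, then $G\le|b|^2/t_1=t_0$ everywhere, and no trial passes.

Suppose instead that $\lambda_{\min}(B)<t_0$, with unit eigenvector $w$. The Paley–Zygmund inequality gives $|b\cdot w|\ge\eta/2$ with probability at least $3/16$. In that case one of the feasible points $x'=\pm w/n$ has $G\ge\eta/n-t_0=3t_0$. So a trial passes with probability at least $\frac3{16}\cdot\frac23=\frac18$.

Run $J=O(\log(2\nu))$ independent trials, where $(7/8)^J<3/(16\nu)$. Let $\mathcal F$ be the event that none passes.

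*The volume argument.* Draw $B$ uniformly from $\mathcal B$. For $0\le t\le1/\nu$, the matrices with $\lambda_{\min}\ge t$ form the set $tI+(1-\nu t)\mathcal B$, which has probability $(1-\nu t)^D$. Hence $\mathbb P(\mathcal F)\ge3/4$ and

$$\mathbb P(\mathcal F,\ \lambda_{\min}<t_0)\le(7/8)^JD\nu t_0<\tfrac3{16}Dt_0.\tag{13}$$

Suppose that $J(Q+1)\le D/2$. Condition on the test's random choices and on all its measurements. By Fubini's theorem, applied one measurement at a time, $B$ is then uniform on an affine section $\mathcal B'$ of $\mathcal B$ of dimension $D'\ge D/2$.

Fix $B^0\in\mathcal B'$, and note that $B^0\preceq I$. The dilation $B\mapsto(1+t_0)B-t_0B^0$ maps $\{B\in\mathcal B':\lambda_{\min}(B)\ge t_0\}$ into $\mathcal B'$. The conditional probability that $\lambda_{\min}<t_0$ is therefore at least

$$1-(1+t_0)^{-D'}\ge1-\frac1{1+Dt_0/2}\ge\frac{Dt_0}4.$$

The event $\mathcal F$ is determined by the conditioning, so $\mathbb P(\mathcal F,\ \lambda_{\min}<t_0)\ge\frac3{16}Dt_0$. This contradicts (13). Thus $Q+1>D/(2J)$. □

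Theorems 4 and 5 together prove Theorem 1(b).

## 5. Extensions

### 5.1. Robust Formulations

Let $\mathcal U_a$ be the set of utilities in $\mathcal U$ that are consistent with the answers received. Write $F_v$ for the objective of (1) under the utility $v$. For $m=1$, define the certainty equivalent $\mathbb C_v(x):=\sup\{y:v(y)\le F_v(x)\}$.

**Corollary 1.** *Let $n\le Mm$. Each of the following can be achieved with probability at least $2/3$ using $\tilde O(\Phi)$ questions of size at most $k$.*

*(a) The worst-case utility formulation satisfies $\sup_x\inf_{v\in\mathcal U_a}F_v(x)\ge F^*-2\varepsilon$.*

*(b) Suppose that $m=1$ and that all slopes of $u$ are at least a known $\mu\in(0,1]$. Then the robust certainty equivalent satisfies $\sup_x\inf_{v\in\mathcal U_a}\mathbb C_v(x)\ge\max_x\mathbb C_u(x)-3\varepsilon$. Here the logarithmic factors also involve $1/\mu$.*

*(c) Let $f_0:\mathcal X\to[0,1]$ be a known continuous concave objective, and let $Z$ be a benchmark lottery with at most $M$ outcomes. Suppose that $\theta^*:=\max\{f_0(x):F(x)\ge\mathbb E[u(Z)]+2\varepsilon\}$ exists. Then we find $\hat x$ with $f_0(\hat x)\ge\theta^*-\varepsilon$ and $F_v(\hat x)\ge\mathbb E[v(Z)]$ for all $v\in\mathcal U_a$.*

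**Proof.** (a) Find an $\varepsilon$-optimal $\hat x$, and use (2) to confine $F(\hat x)$ to an interval of length $\varepsilon$. This interval contains $F_v(\hat x)$ for every $v\in\mathcal U_a$.

(b) Apply (a) with accuracy $\mu\varepsilon$. This gives $t\in[0,1]$ with $t\ge F^*-2\mu\varepsilon$ and $F_v(\hat x)\ge t$ for all $v\in\mathcal U_a$. Bisection of sure outcomes against $R_t$ gives $y$ such that $v(y)\le t$ for all $v\in\mathcal U_a$, and either $y+\varepsilon\ge1$ or $u(y+\varepsilon)>t$. Then $\mathbb C_v(\hat x)\ge y$, and the slope bound gives $\max_x\mathbb C_u(x)\le y+3\varepsilon$.

(c) For a level $\theta$ such that $\{f_0\ge\theta\}$ is nonempty, run the strategy $O(\ell)$ times on that set. For each output $x$, confine $F(x)-\mathbb E[u(Z)]$ to an interval of length $\varepsilon$. Accept $\theta$ if some interval lies in $[0,\infty)$. A level $\theta\le\theta^*$ is accepted except with probability $\beta$. Bisection on $\theta$, starting from $\theta=0$, completes the proof. □

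### 5.2. General Distributions

**Corollary 2.** *Let $\xi$ have any known distribution. Let $h(x,\xi)\in[0,1]^m$ be measurable in $\xi$, with continuous concave coordinates in $x$. Then $O(n\min\{m,n\}\log^7(2nm/\varepsilon))$ questions of unrestricted size find an $\varepsilon$-optimal solution of $\max_{x\in\mathcal X}\mathbb E[u(h(x,\xi))]$ with probability at least $2/3$.*

**Proof.** Rescale and shrink $\mathcal X$ as in Appendix A, losing at most $\varepsilon/4$. Every function $u(h(\cdot,\xi))$ is then $(4/\varepsilon)$-Lipschitz on a subset of $n\mathbb B$. Draw $M=O(n\varepsilon^{-2}\log(2n/\varepsilon))$ scenarios. By Hoeffding's inequality on a net, the sample average is uniformly within $\varepsilon/4$ of the expectation with probability $0.99$. Apply Theorem 3 with $k=M$ and accuracy $\varepsilon/4$. □

## 6. Conclusion

For convex decision problems and concave utilities, we have determined up to logarithmic factors how many exact lottery comparisons a highly accurate decision requires in the worst case. With few attributes, the number is nearly linear in the number of decision variables if large lotteries are allowed. If only simple questions are acceptable, it grows with the number of scenarios, and the classical reference lottery is already nearly optimal.

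Three questions remain open. We have not optimized the logarithmic factors. Our lower bound does not cover coarse accuracies, where learning the whole utility function may be cheaper. Finally, our strategies use exact centroids and exact samples from log-concave densities, and we have not analyzed the running time of approximate versions.

## Appendix A. Proof of Lemma 1

Pass to the affine hull of $\mathcal X$; this can only decrease $n$. By John's theorem, after an affine change of variables, $\mathbb B\subseteq\mathcal X\subseteq n\mathbb B$. Replace $\mathcal X$ by $\mathcal X':=(1-\varepsilon/2)\mathcal X$. Since $F$ is concave with values in $[0,1]$, this loses at most $\varepsilon/2$.

Let $a_i$ be the vector of maxima over $\mathcal X$ of the coordinates of $h_i$. Divide each coordinate by its maximum, replacing a coordinate that vanishes identically by the constant $1$. Put $u_i(y):=u(a_{i1}y_1,\dots,a_{im}y_m)$. The objective is unchanged.

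Let $g$ be a rescaled coordinate, with $g(x_1)=1$. Since $-x_1/n\in\mathcal X$, concavity gives $g(0)\ge1/(n+1)$. Hence $g\ge\varepsilon/(2(n+1))=2/L$ on $\mathcal X'$. Every point of $\mathcal X'$ is the center of a ball of radius $\varepsilon/2$ inside $\mathcal X$, so the supergradients of $g$ there have norm at most $2/\varepsilon\le L$.

Finally, let $y,y'\in[1/L,1]^m$ be at distance $s$ in the maximum norm. If $s\le1/L$, then $y'\ge(1-Ls)y$, and so

$$u_i(y')\ge(1-Ls)\,u_i(y)\ge u_i(y)-Ls.$$

If $s>1/L$, the final inequality $u_i(y')\ge u_i(y)-Ls$ is trivial. □

## Appendix B. Proof of Lemma 2

Let $0<\delta\le\gamma$. All points $y_i+\delta v$ with $\|v\|_1\le1$ lie in $[1/L,1]^m$. The remainder

$$r_i(v):=u_i(y_i)+\delta\,\nabla u_i(y_i)\cdot v-u_i(y_i+\delta v)$$

is nonnegative and convex in $v$. Its maximum over the $\ell_1$ ball is therefore at most

$$\sum_{j=1}^m\big(r_i(e_j)+r_i(-e_j)\big)=\sum_{j=1}^m\big(2u_i(y_i)-u_i(y_i+\delta e_j)-u_i(y_i-\delta e_j)\big).$$

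Along coordinate $j$, the $j$th term has the form $d(t)-d(t+\delta)$, where the first difference $d$ takes values in $[0,L\delta]$. Its average over an interval of length $\gamma$ telescopes and is at most $L\delta^2/\gamma$. By Markov's inequality, except with probability $\beta$,

$$\Big|\nabla u_i(y_i)\cdot v-\frac{u_i(y_i+\delta v)-u_i(y_i)}{\delta}\Big|\le\frac{MmL\delta}{\gamma\beta}\quad\text{for all }i\text{ and all }\|v\|_1\le1.$$

A moderate $\delta$ makes the right side smaller than any prescribed moderate number.

The sum in (a) equals $\sum_i\big(\alpha_iu_i(y_i)+\nabla u_i(y_i)\cdot v_i\big)$ for known $\alpha_i$ and $v_i$ with $\sum_i|\alpha_i|\le W$ and $\sum_i\|v_i\|_1\le WmH$. Replace each derivative by a difference quotient in the direction $v_i/\|v_i\|_1$. The result involves at most $2M$ outcomes and has at most moderate coefficients, so (2) applies.

An affine function is determined on $n\mathbb B$, up to a moderate amplification of errors, by its values at $0,e_1/2,\dots,e_n/2$. Thus (c) follows from (a). The same argument gives (b) when $n\le m$, because each value of $T_i$ involves only two outcomes. When $m<n$, measure $u_i(y_i)$ and its $m$ partial derivatives instead. □

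## Appendix C. Proof of Lemma 3

Draw $z_1,\dots,z_R$ independently from $\pi$, with $R=O(\ell)$. Put

$$w_i:=\omega+\frac1R\sum_r|\tau_i(z_r)|.$$

By (6) and Bernstein's inequality, $\sigma_i/2\le w_i\le2\sigma_i$ for all $i$, except with probability $\beta/3$.

Arrange $0,\dots,M$ as the leaves of a binary tree of depth $d=\lceil\log_2(M+1)\rceil$. Identify a node with its set $J$ of leaves, and let $w(J):=\sum_{i\in J}w_i$. For independent standard Cauchy variables $\xi_{ir}$, the statistic

$$\frac1R\sum_{i\in J}\sum_r\xi_{ir}\tau_i(z_r)\tag{14}$$

is distributed as $w(J)-\omega|J|$ times a standard Cauchy variable, whose absolute value has median $1$.

For each node, draw the variables for $O(d^2\ell)$ independent copies of (14). This completes the first stage. Except with probability $\beta/3$, none of these variables exceeds a suitable moderate bound in absolute value. If one does, take $\hat S=1$ and uniform $q_i$.

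By Lemma 2(a), applied to both probes, each copy can be measured to within $\omega/(8d)$ with $O(\lceil M/k\rceil\ell)$ questions. Let $\hat w(J)$ be $\omega|J|$ plus the median of the absolute values that would be measured. By Hoeffding's inequality, except with probability $\beta/3$,

$$|\hat w(J)-w(J)|\le w(J)/(8d)\quad\text{for every node }J.$$

In the second stage, walk from the root to a leaf $I$, choosing each child with probability proportional to $\hat w$. Only the root and the children of visited nodes are actually measured. This takes $O(d^3\ell\cdot\lceil M/k\rceil\ell)=O(\lceil M/k\rceil\ell^5)$ questions. The product of the branching probabilities is $q_I$.

Each branching probability is at least $1-1/(4d)$ times the ratio of the true weights of the child and its parent. Hence $q_i\ge\frac34w_i/w(\text{root})$. With $\hat S:=4\hat w(\text{root})$, we obtain

$$\sigma_i/q_i\le\tfrac83\,w(\text{root})\le\hat S\le\tfrac92\,w(\text{root})\le9S.\qquad\square$$

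## Appendix D. Proof of Lemma 4

The case $r=0$ is trivial. Let $p:=\nu(N-1)$ and $v:=r(\nu+s)$, so that $2\le v\le p$. We use the following bound: $p$ real polynomials of degree at most $2$ in $v$ variables have at most $(100p/v)^v$ sign patterns in $\{-,0,+\}^p$ (Matoušek 2002, Theorem 6.2.1).

Consider $\nu\times(N-1)$ matrices whose rows lie in the span of some $r$ vectors with at most $s$ nonzero entries each. There are at most $N^{rs}$ ways to list the supports. Given the supports, the entries of the matrix are quadratic polynomials in $v$ variables. These matrices therefore have at most $(100N^3)^v<e^{p/8}$ sign patterns in total.

A uniformly random $\pm1$ matrix agrees with a given pattern in at least $3p/4$ entries with probability at most $e^{-p/8}$. Hence some $\pm1$ matrix $\Xi$ disagrees with each of these patterns in more than $p/4$ entries.

Given any $r$ such sparse vectors, project the rows of $\Xi$ onto their span. Each disagreement in sign contributes at least $1$ to the total squared error. Some row of $\Xi$ is thus at distance at least $\sqrt{N-1}/2$ from the span.

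Append to each row of $\Xi$ the $N$th coordinate that makes it orthogonal to $a$. The extended rows have norm at most $4(N-1)$. Let $E$ be a $\nu$-dimensional subspace of $a^\perp$ that contains them. Deleting the last coordinate preserves sparsity and does not increase distances. So, for any $r$ sparse vectors in $\mathbb R^N$, some extended row, once normalized, is at distance at least $1/(8\sqrt N)$ from their span. □
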